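# Generic skew-symmetric matrix polynomials with bounded rank and prescribed zero coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m\times m$ complex skew-symmetric matrix polynomials of grade $d$ and rank at most $2r<m$ have a single generic eigenstructure. We study how far this remains true when only the powers $\lambda^s$ with $s$ in a given set $S$ may occur. For $m\ge r(|S|+1)$, the resulting set is irreducible if and only if $S$ is an arithmetic progression. If only $\lambda^j$ is excluded, with $1\le j<\lfloor d/2\rfloor$ and $m\ge r(d+1)$, there are exactly $r+1+(j-1)r(r+1)/2$ irreducible components, and we find the generic complete eigenstructure of each. For fixed $r$, large $d$ and $m\ge\max\{10r,\sqrt d\}$, we construct a set $S$ with at least $\exp(c_r\sqrt d)$ generic eigenstructures, all with different lists of minimal indices. This number of lists is optimal up to the constant $c_r>0$.

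## 1. Introduction

The generic eigenstructures of matrix polynomials with bounded rank and fixed grade are known for several classes. Unstructured polynomials of grade $d$ and rank at most $r$ have $rd+1$ of them [5]. For pencils, they correspond to the irreducible components of the set [2]. Skew-symmetric polynomials have only one. Dmytryshyn and Dopico proved this for odd grade [4], and De Terán, Dmytryshyn and Dopico proved it for even grade [1].

The proof in [1] treats a polynomial of even grade as one of odd grade whose leading coefficient is zero. It shows, in effect, that forcing this coefficient to vanish leaves a single generic eigenstructure. We ask whether the same holds for other coefficients.

For large sizes, it holds only when a change of variable reduces the problem to [1, 4]. One zero coefficient can produce a number of components of order $r^2d$. With many zero coefficients and fixed $r$, the number of generic lists of minimal indices can be as large as a fixed positive power of the number of all possible lists. Table 1 collects the results.

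| Allowed exponents $S$ | Size | Components | Generic lists of minimal indices |
|---|---|---|---|
| $\{0,\dots,d\}$, see [1, 4, 6] | $m>2r$ | $1$ | $1$ |
| not an arithmetic progression | $m\ge r(\lvert S\rvert+1)$ | at least $2$ | at least $2$ |
| all but $j=\lfloor d/2\rfloor$, with $d\ge3$ | $m\ge r(d+1)$ | $rj+1$ | $rj+1$ |
| all but $j$, with $1\le j<\lfloor d/2\rfloor$ | $m\ge r(d+1)$ | $r+1+(j-1)\binom{r+1}2$ | $(2r-1)j$ if $r,j\ge2$; otherwise $rj+1$ |
| worst case, $r$ fixed, $d$ large | $m\ge\max\{10r,\sqrt d\}$ | at least $\exp(c_r\sqrt d)$ | $\exp(\Theta(\sqrt d))$ |

*Table 1. Skew-symmetric $m\times m$ polynomials of grade $d$ and rank at most $2r$. The last four rows are proved here.*

The question is relevant to nearness problems. Dmytryshyn, Dopico and Hellberg [6] compute low rank skew-symmetric approximations from one polynomial parametrization of a dense set. Applications may require some coefficients to stay unperturbed [9]. If a zero coefficient must stay zero, such a method needs a separate parametrization for each component.

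We know of no earlier count of these components. One extreme case is classical. If all sums of $r+1$ elements of $S$ are distinct, the rank condition says that the coefficients span a linear space of matrices of rank at most $2r$, and such spaces are studied in [7]. For example, $S=\{0,1,3\}$, $m=4$ and $r=1$ give the two families of planes on the Klein quadric. The closest methods to ours are those of [6]. We extend its factorization to polynomials with eigenvalues, and we adapt its deformation of column degrees so that a zero coefficient is preserved.

Section 2 contains background and auxiliary results on factorizations. Section 3 characterizes arithmetic progressions in Theorem 3.2. Section 4 treats one zero coefficient in Theorem 4.4. Section 5 proves the lower bound and its optimality in Theorem 5.3, which covers all $m\ge10r$. Section 6 lists the remaining questions.

## 2. Auxiliary results on skew-symmetric matrix polynomials

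### 2.1. Supports and generic minimal indices

Throughout, $r\ge1$ and $m>2r$. For a nonempty set $S\subseteq\{0,\dots,d\}$, let $\mathcal V_S=\operatorname{span}\{\lambda^s:s\in S\}$ and

$$\mathcal R_S=\Big\{P(\lambda)=\sum_{s\in S}\lambda^sP_s:\ P_s=-P_s^T\in\mathbb C^{m\times m},\ \operatorname{rank}P\le2r\Big\}.$$

The rank is taken over $\mathbb C(\lambda)$, and $\mathcal R_S$ is an algebraic set. We only take closures of constructible sets, so Zariski and Euclidean closures agree. We write $\overline{\mathbb C}=\mathbb C\cup\{\infty\}$ and $P(\infty)=P_d$.

We use three standard facts.

* **(F1)** A skew-symmetric polynomial of grade $d$ and rank $2\rho$ has $m-2\rho$ right minimal indices, which equal the left ones. Their sum is at most $\rho d$, with equality if there are no finite or infinite eigenvalues [3].
* **(F2)** Polynomial vectors form a minimal basis if and only if their values are independent at every $z\in\mathbb C$ and their leading coefficient vectors are independent [8].
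* **(F3)** By the skew-symmetric Smith form [10], a skew-symmetric polynomial of rank $2\rho$ is a sum of $\rho$ terms $u\wedge v:=uv^T-vu^T$, with polynomial vectors $u,v$.

**Theorem 2.1** ([1, 4] and [6, Thm. 3.1]). *For $S=\{0,\dots,d\}$ with $d\ge1$, the set $\mathcal R_S$ is irreducible. It is the closure of the set of polynomials of rank $2r$ without eigenvalues whose minimal indices differ by at most one.*

The minimal indices of $P\in\mathcal R_S$ are determined by the dimensions of its spaces of null vectors of degree at most $k$, for $0\le k\le rd$. These are nullities of matrices that depend linearly on $P$. Hence the minimal indices are constant on a dense open subset of each irreducible component.

**Definition 2.2.** This list of right minimal indices is the *generic list* of the component. We denote by $g(S)$ the number of distinct generic lists of the components of $\mathcal R_S$.

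We call $P\in\mathcal R_S$ *eigenvalue-free* if $\operatorname{rank}P(z)=2r$ for all $z\in\overline{\mathbb C}$. This is a Zariski open condition. The complete eigenstructure of such a polynomial consists of its minimal indices alone.

Let $n_0(P)$ be the number of right minimal indices equal to zero. It is the dimension of the common kernel of the coefficients, so it cannot decrease on passing to a limit.

### 2.2. Factorizations

Let $J=\begin{bmatrix}0&I_r\\-I_r&0\end{bmatrix}$. For polynomial row vectors of length $2r$, put $\omega(x,y)=xJy^T$. The unit row vectors are $\delta_1,\dots,\delta_{2r}$.

A *type* is an integer sequence $e=(e_1,\dots,e_r)$ with $0\le e_1\le\dots\le e_r\le d/2$. Define

$$H_e=\{(u_1,\dots,u_r,v_1,\dots,v_r)\in\mathbb C[\lambda]^{1\times2r}:\ \deg u_i\le e_i,\ \deg v_i\le d-e_i\}.$$

This space has dimension $r(d+2)$. The value at $\infty$ of an element of $H_e$ is the vector of its coefficients at these degree bounds. A subspace $W\subseteq H_e$ is *spanning* if its values at $z$ fill $\mathbb C^{1\times 2r}$ for every $z\in\overline{\mathbb C}$. For a matrix $L$ with rows in $H_e$, let $W(L)$ be the complex span of its rows.

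For eigenvalue-free polynomials, the next lemma is contained in [6, Thm. 3.5].

**Lemma 2.3.** *Every skew-symmetric polynomial $P$ of grade $d$ and rank at most $2r$ equals $LJL^T$, where the rows of $L$ lie in $H_e$ for some type $e$.*

*Proof.* Let $\operatorname{rank}P=2\rho$ and write $P=\sum_{i\le\rho}u_i\wedge v_i$ by (F3). None of the vectors is zero. Call $\deg u_i+\deg v_i$ the weight of the $i$th term. Choose the representation to minimize first the largest weight $\Delta$, and then the number $k$ of terms of that weight. Let these be the first $k$ terms.

Suppose $\Delta>d$. The coefficient of $\lambda^\Delta$ in $P$ vanishes, so the leading coefficient vectors of $u_1,v_1,\dots,u_k,v_k$ are dependent. We may assume that $u_1$ has the largest degree among the vectors involved in a dependence. Then there are scalar multiples of monomials $f_i,g_i$ such that
$$u_1'=u_1+g_1v_1+\sum_{i=2}^k(f_iu_i+g_iv_i)$$
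has smaller degree than $u_1$, while each summand has degree at most $\deg u_1$. We have
$$\sum_{i=1}^ku_i\wedge v_i=u_1'\wedge v_1+\sum_{i=2}^k(u_i+g_iv_1)\wedge(v_i-f_iv_1).$$
The first term on the right has weight less than $\Delta$, and the others have weight at most $\Delta$. This contradicts the choice of representation.

Thus all weights are at most $d$. Arrange that $\deg u_i\le\deg v_i$, put $e_i=\deg u_i$, add $r-\rho$ zero terms with $e_i=0$, and reorder. The vectors $u_i,v_i$ are the columns of $L$. ∎

If $P=LJL^T$ as above, then $P(z)=L(z)JL(z)^T$ on $\overline{\mathbb C}$. So $P$ is eigenvalue-free exactly when $W(L)$ is spanning. In that case $P$ and $L^T$ have the same right null space, and

$$n_0(P)=m-\dim W(L).\tag{1}$$

By (F2), the columns of $L$ are then a minimal basis of the column space of $P$, with degrees $e_i$ and $d-e_i$. Hence an eigenvalue-free $P$ determines $e$, which we call the *type of $P$*.

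Write $e\preceq e'$ if $e_1+\dots+e_k\le e_1'+\dots+e_k'$ for all $k\le r$.

**Lemma 2.4.** *If eigenvalue-free polynomials of type $e'$ converge to an eigenvalue-free polynomial $P$ of type $e$, then $e\preceq e'$.*

*Proof.* For each polynomial in the sequence, take the exterior product of the first $k$ columns of its factor and scale it to have norm one. A subsequence converges to a nonzero polynomial vector $w$ of degree at most $e_1'+\dots+e_k'$.

At each $z$ the column spaces converge, because all ranks equal $2r$. Hence $w$ belongs to the $k$th exterior power of the column space of $P=LJL^T$. By (F2), the exterior products of $k$ columns of $L$ are a minimal basis of that space. Their smallest degree is $e_1+\dots+e_k$, and $\deg w$ is at least this number. ∎

We will also use an explicit block. For $0\le a<d$, the rows

$$(1,0),\qquad(\lambda^a,1),\qquad(0,\lambda^{d-a})\tag{2}$$

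generate a spanning subspace for the degree bounds $(a,d-a)$. Their pairwise products under $\omega$ are $1$, $\lambda^{d-a}$ and $\lambda^d$.

## 3. Supports with a single generic eigenstructure

Finite nonempty sets $A,B\subset\mathbb Z$ satisfy $|A+B|\ge|A|+|B|-1$. If equality holds and $|A|,|B|\ge2$, then $A$ and $B$ are arithmetic progressions with the same difference [12, Ch. 1]. We apply this through the standard device of passing to initial monomials.

**Lemma 3.1.** *Suppose that $0,d\in S$ and that $S$ is not an arithmetic progression. If $P\in\mathcal R_S$ is eigenvalue-free and $n_0(P)\le m-r(|S|+1)$, then $P$ has type $(0,\dots,0)$.*

*Proof.* Write $P=LJL^T$ with $W=W(L)\subseteq H_e$. Then $\omega(W,W)\subseteq\mathcal V_S$, and $\dim W\ge r(|S|+1)$ by (1).

Choose distinct numbers $\theta_1,\dots,\theta_{2r}\in(-\frac12,\frac12)$ with $\theta_{r+i}=-\theta_i$, and give $\lambda^s\delta_p$ the weight $s+\theta_p$. The initial monomial of a nonzero row is its monomial of least weight. Let $A_i$ be the set of $s$ for which $\lambda^s\delta_i$ is the initial monomial of an element of $W$. Define $B_i$ in the same way from $\delta_{r+i}$. Then
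$$\sum_i(|A_i|+|B_i|)=\dim W.$$
Since $W$ is spanning at $0$, each of these sets contains $0$.

If $x,y\in W$ have initial monomials $\lambda^a\delta_i$ and $\lambda^b\delta_{r+i}$, the lowest term of $\omega(x,y)$ has exponent $a+b$. Therefore $A_i+B_i\subseteq S$, and $|A_i|+|B_i|\le|S|+1$. The bound on $\dim W$ forces equality for every $i$, so $A_i+B_i=S$.

As $S$ is not a progression, one of $A_i,B_i$ is $\{0\}$ and the other is $S$. Now $\max A_i\le e_i<d$, so $d\in B_i$. This gives $d\le d-e_i$, that is, $e_i=0$. ∎

**Theorem 3.2.** *Let $m>2r$ and $m\ge r(|S|+1)$. The following are equivalent:*

1. *$S$ is an arithmetic progression;*
2. *$\mathcal R_S$ is irreducible;*
3. *$g(S)=1$.*

*Proof.* If $S=\{s_0,s_0+a,\dots,s_0+ka\}$, the map $Q(\lambda)\mapsto\lambda^{s_0}Q(\lambda^a)$ identifies $\mathcal R_{\{0,\dots,k\}}$ with $\mathcal R_S$. The former is irreducible by Theorem 2.1 if $k\ge1$. For $k=0$ it is the image of $\mathbb C^{m\times2r}$ under $L\mapsto LJL^T$. So 1 implies 2, and clearly 2 implies 3.

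Suppose that $S$ is not a progression. Dividing by a power of $\lambda$ and lowering the grade preserve ranks and minimal indices, so we may assume $0,d\in S$.

Take the rows $\delta_i$ and $\lambda^s\delta_{r+i}$, for $i\le r$ and $s\in S$, and complete them with zero rows. They give a polynomial in $\mathcal R_S$ with $n_0=m-r(|S|+1)$. On a component that contains it, the generic value of $n_0$ is at most this number.

Next choose $s\in S$ with $0<s<d$. Take the direct sum of $r$ copies of (2) with $a=d-s$, again completed with zero rows. This gives an eigenvalue-free $P\in\mathcal R_S$ whose type has all entries equal to $\min\{s,d-s\}>0$. The generic elements of a component containing $P$ are eigenvalue-free, and by Lemma 2.4 they cannot all have type $(0,\dots,0)$. By Lemma 3.1, the generic value of $n_0$ on this component exceeds $m-r(|S|+1)$. Thus $g(S)\ge2$. ∎

Some condition on the size is necessary, since $\mathcal R_S$ is a vector space when $m=2r+1$.

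## 4. Generic polynomials with bounded rank and one zero coefficient

In this section,
$$S=\{0,\dots,d\}\setminus\{j\},\qquad d\ge3,\qquad 1\le j\le d/2,\qquad m\ge r(d+1).$$
Reversing the order of the coefficients covers $d/2<j<d$.

### 4.1. Irreducible subsets and their inclusions

Let $\beta(x,y)$ be the coefficient of $\lambda^j$ in $\omega(x,y)$. Then $LJL^T\in\mathcal R_S$ exactly when $W(L)$ is isotropic for the skew-symmetric form $\beta$.

On $H_e$, this form pairs the coefficient of $\lambda^s$ in $u_i$ with that of $\lambda^{j-s}$ in $v_i$, for $0\le s\le\min\{e_i,j\}$. Its rank is therefore $2h(e)$, where

$$h(e)=r+\sum_{i=1}^r\min\{e_i,j\}=r+\min_{0\le k\le r}\big(e_1+\dots+e_k+(r-k)j\big).\tag{3}$$

The maximal isotropic subspaces of $H_e$ contain the radical $R$ of $\beta$ and have dimension $r(d+2)-h(e)\le m$. They form the Lagrangian Grassmannian of $H_e/R$, which is irreducible.

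Let $Z_e$ be the closure of the set of all $LJL^T$ with $W(L)\subseteq H_e$ isotropic. By Lemma 2.3, $\mathcal R_S=\bigcup_eZ_e$.

**Lemma 4.1.** *The set $Z_e$ is irreducible. Its generic element is eigenvalue-free, has type $e$, and satisfies $n_0=m-r(d+2)+h(e)$.*

*Proof.* Consider the pairs $(W,L)$ with $W$ maximal isotropic and all rows of $L$ in $W$. They form a vector bundle over the Lagrangian Grassmannian, and $Z_e$ is the closure of its image. Hence $Z_e$ is irreducible. Generically $W(L)=W$, because $\dim W\le m$.

Being spanning is an open condition and passes to larger subspaces. By (1), it remains to find one spanning isotropic subspace. We do this in each pair of coordinates $(u_i,v_i)$ and take the direct sum. The rows (2) with $a=e_i$ work unless $e_i=j=d/2$. In that case $j\ge2$, and we use $(1,\lambda^j)$, $(\lambda^j,1)$ and $(\lambda,0)$. Their products are $1-\lambda^{2j}$, $-\lambda^{j+1}$ and $-\lambda$. These have no term in $\lambda^j$ and no common zero in $\overline{\mathbb C}$. ∎

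Consider two moves on types, each followed by reordering:

* **(M1)** replace $e_i$ by $e_i+1$, if $j\le e_i<\lfloor d/2\rfloor$;
* **(M2)** replace $(e_i,e_k)$ by $(e_i+1,e_k-1)$, if $e_i+2\le e_k\le j$.

Both preserve $h$.

**Lemma 4.2.** *(a) If $e'$ is obtained from $e$ by a move, then $Z_e\subseteq Z_{e'}$.*

*(b) If $Z_e\subseteq Z_{e'}$, then $e\preceq e'$ and $h(e)=h(e')$.*

*Proof.* (a) We adapt the deformation in [6, Thm. 3.7]. Suppose two coordinates $x,y$ have degree bounds $a,b$ with $b\ge a+2$. Replace these bounds by
$$\deg x\le a+1,\qquad\deg y\le b,\qquad x_{a+1}=\tau y_b,$$
where subscripts denote coefficients. For $\tau=0$ this is the original space. For $\tau\ne0$, the substitution $y\mapsto y-\tau^{-1}\lambda^{b-a-1}x$ maps it onto the space with bounds $a+1,b-1$.

For (M1), apply this to $(x,y)=(u_i,v_i)$. For (M2), apply it to $(u_i,u_k)$ with parameter $\tau$ and to $(v_k,v_i)$ with parameter $-\tau$. The substitution for (M2) is
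$$u_k\mapsto u_k-fu_i,\qquad v_i\mapsto v_i+fv_k,\qquad f=\tau^{-1}\lambda^{e_k-e_i-1}.$$
In both cases the substitution preserves $\omega$. We obtain a continuous family of spaces $H^{(\tau)}$ with $H^{(0)}=H_e$, such that $(H^{(\tau)},\omega)$ is isomorphic to $(H_{e'},\omega)$ for $\tau\neq0$.

Since $h(e)=h(e')$, the rank of $\beta$ on $H^{(\tau)}$ is constant. The symplectic Gram–Schmidt process therefore gives, for small $\tau$, isomorphisms $\varphi_\tau:H_e\to H^{(\tau)}$ that preserve $\beta$ and tend to the identity. If $W(L)\subseteq H_e$ is isotropic, apply $\varphi_\tau$ to each row of $L$ to get $L_\tau$. Then $L_\tau JL_\tau^T\in Z_{e'}$ for $\tau\neq0$, and these polynomials tend to $LJL^T$.

(b) A generic element of $Z_e$ is a limit of generic elements of $Z_{e'}$. Lemma 2.4 gives $e\preceq e'$, and then $h(e)\le h(e')$ by (3). Lemma 4.1 and the semicontinuity of $n_0$ give the opposite inequality. ∎

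### 4.2. Minimal indices

The next proof uses a classical fact about a complex vector space of even dimension with a nondegenerate quadratic form. The dimension of the intersection of two maximal isotropic subspaces has constant parity in connected families. Mumford used this fact in a similar way for theta characteristics [11].

**Lemma 4.3.** *Suppose that no $e_i$ equals $j$. Put $h=h(e)$ and $t=\#\{i:e_i<j\}$, and let $\iota\in\{0,1\}$ be congruent to $h+t$ modulo $2$. The positive right minimal indices of a generic element of $Z_e$ are*

$$\underbrace{1,\dots,1}_{rd-2h+\iota},\qquad\underbrace{2,\dots,2}_{h-2\iota},\qquad\underbrace{3}_{\iota}.\tag{4}$$

*Proof.* Let $W=W(L)$ be maximal isotropic and spanning. By (F1) and (1), $P=LJL^T$ has $rd-h$ positive minimal indices $\varepsilon_i$, with sum $rd$.

Let $K\subset H_e$ be the subspace obtained by lowering all degree bounds by one, so $\dim K=rd$. After a constant congruence, the rows of $L$ are a basis of $W$ followed by zero rows. A relation of degree one among the basis rows amounts to an $x\in W$ with $\lambda x\in W$. Hence the number of minimal indices equal to one is
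$$n_1=\dim\{x\in K:x\in W,\ \lambda x\in W\}.$$

*Reduction to an intersection.* Put $N=H_e/R$ and $\overline W=W/R$. The quadratic form $(y,z)\mapsto\beta(y,z)$ on $N\oplus N$ is nondegenerate, and $\overline W\oplus\overline W$ is maximal isotropic. Let $\Gamma$ be the image of the map
$$K\to N\oplus N,\qquad x\mapsto([x],[\lambda x]).$$
It is isotropic because $\omega(x,\lambda x)=0$.

If $e_i<j$, this map records exactly the $e_i$ coefficients of $u_i$ and the $e_i+2$ coefficients of $v_i$ in degrees $j-e_i-1,\dots,j$. If $e_i>j$, it records the coefficients of $u_i$ and $v_i$ in degrees $0,\dots,j$. Thus $\dim\Gamma=2h$, and $\Gamma$ is maximal isotropic. Setting $\kappa=\dim\big(\Gamma\cap(\overline W\oplus\overline W)\big)$, we get

$$n_1=rd-2h+\kappa,\qquad\sum_i\max\{\varepsilon_i-2,0\}=rd-2(rd-h)+n_1=\kappa.\tag{5}$$

*The parity of $\kappa$.* It can be computed at any Lagrangian subspace of $N$. Take the classes of the rows whose coordinates $u_i$ all vanish. The intersection then has dimension
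$$\sum_{e_i<j}(e_i+2)+(r-t)(j+1)=h+t.$$
So $\kappa\equiv\iota\pmod2$.

*The generic value of $\kappa$.* We first show that $y,z$ are linearly independent for every nonzero $(y,z)=([x],[\lambda x])$ in the intersection.

If $z=\zeta y$, then $(\lambda-\zeta)x\in R$. Hence $\beta(x,\cdot)$ vanishes on $(\lambda-\zeta)K$, the kernel of evaluation at $\zeta$. It also vanishes on $W$. As $W$ is spanning, these two subspaces generate $H_e$, so $x\in R$ and $y=z=0$. If instead $y=0$, then $\beta(\lambda x,\cdot)$ vanishes on $W$ and on $K$, the kernel of evaluation at $\infty$. So $z=0$. This proves the independence.

Choose a spanning $W$ for which $\kappa$ takes its minimum over the Lagrangian Grassmannian. Suppose the intersection contains two independent elements $(y,z)$ and $(y',z')$. Let $\sigma$ be any symmetric bilinear form on $\overline W$. Define a linear map $T$ from $\overline W$ to a complementary Lagrangian subspace by $\beta(w,Tw')=\sigma(w,w')$. The spaces $\{w+\tau Tw:w\in\overline W\}$ are Lagrangian.

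By minimality and semicontinuity, $\kappa$ is constant along this family for small $\tau$. So there are $y_\tau\to y$ and $z_\tau\to z$ in $\overline W$ with
$$(y_\tau+\tau Ty_\tau,\ z_\tau+\tau Tz_\tau)\in\Gamma.$$
This element is orthogonal to $(y',z')\in\Gamma$, which gives $\tau\big(\sigma(y',z_\tau)-\sigma(y_\tau,z')\big)=0$. Divide by $\tau$ and let $\tau\to0$. Since $\sigma$ is arbitrary, $y'z=yz'$ in the symmetric algebra of $\overline W$. As $y,z$ are independent, unique factorization makes $(y',z')$ a multiple of $(y,z)$, a contradiction.

Thus generically $\kappa\le1$, so $\kappa=\iota$. Now (4) follows from (5). ∎

We can now describe all the components.

**Theorem 4.4.** *Let $d\ge3$, $1\le j\le d/2$, $m\ge r(d+1)$ and $S=\{0,\dots,d\}\setminus\{j\}$. The generic element of every irreducible component of $\mathcal R_S$ has rank $2r$ and no eigenvalues.*

*(a) Suppose $j<\lfloor d/2\rfloor$. The components are the sets $Z_e$ such that, for some $0\le t\le r$, the entries $e_1,\dots,e_t$ are smaller than $j$ and differ by at most one, and all other entries equal $\lfloor d/2\rfloor$. Their number is*
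$$r+1+(j-1)\frac{r(r+1)}2,$$
*and their positive generic minimal indices are given by (4). Moreover, $g(S)=(2r-1)j$ if $r,j\ge2$, and $g(S)=rj+1$ otherwise.*

*(b) Suppose $j=\lfloor d/2\rfloor$. The components are the sets $Z_e$ such that the entries of $e$ differ by at most one. There are $rj+1$ of them, and $g(S)=rj+1$.*

*Proof.* Each move either increases $\sum e_i$, or preserves it and decreases $\sum e_i^2$. So every sequence of moves ends, and the types that admit no move are exactly those in the statement. By Lemmas 4.1 and 4.2(a), the corresponding irreducible sets cover $\mathcal R_S$. We must exclude inclusions among them.

In case (b), a listed type is determined by $\sum e_i=h(e)-r\in\{0,\dots,rj\}$. Lemma 4.2(b) excludes inclusions, and Lemma 4.1 shows that the generic lists differ.

In case (a), a listed type is determined by $t$ and $s=e_1+\dots+e_t$, where $0\le s\le t(j-1)$. It has $h=r+s+(r-t)j$. Let $e,e'$ be distinct listed types with the same $h$. We may assume $t<t'$, and then $s'=s+(t'-t)j$. It follows that
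$$\sum_{i\le t'}e_i=s+(t'-t)\lfloor d/2\rfloor>s',\qquad\sum_{i\le t}e_i'\ge s'-(t'-t)(j-1)>s.$$
So $e$ and $e'$ are incomparable, and Lemma 4.2(b) again excludes inclusions. The number of components is $\sum_{t=0}^r\big(t(j-1)+1\big)$, as claimed.

By Lemma 4.3, the generic lists correspond to the pairs $(h,\ t\bmod2)$ that occur. Put $k=r(j+1)-h=tj-s$. For given $t$, the integer $k$ ranges over $[t,tj]$. Thus every $k\in[0,rj]$ occurs, and the values of $t$ for a given $k$ form an interval. Both parities occur exactly when $t+1\le k\le tj$ for some $1\le t<r$. This never happens if $r=1$ or $j=1$. Otherwise it happens for $2\le k\le(r-1)j$, which adds $(r-1)j-1$ lists to the first $rj+1$. ∎

**Example 4.5.** Let $d=6$, $r=2$ and $m\ge14$. Without constraints there is one generic eigenstructure. Requiring $P_2=0$ gives the six in Table 2. The types $(1,1)$ and $(0,3)$ have the same number of positive indices, and the parity in Lemma 4.3 separates them.

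| Type $e$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(0,3)$ | $(1,3)$ | $(3,3)$ |
|---|---|---|---|---|---|---|
| indices equal to $1$ | 8 | 7 | 4 | 5 | 2 | 0 |
| indices equal to $2$ | 2 | 1 | 4 | 2 | 5 | 6 |
| indices equal to $3$ | 0 | 1 | 0 | 1 | 0 | 0 |

*Table 2. Generic right minimal indices for grade $6$, rank at most $4$ and $P_2=0$. All remaining indices are zero.*

## 5. Supports with many generic eigenstructures

### 5.1. Components that are closures of congruence orbits

Let $A,B$ be nonempty finite sets of nonnegative integers with $A+B\subseteq S$, and let $m\ge r(|A|+|B|)$. Let $L$ have the rows $\lambda^a\delta_i$ and $\lambda^b\delta_{r+i}$, for $a\in A$, $b\in B$ and $i\le r$, followed by zero rows. Put $P_{A,B}=LJL^T\in\mathcal R_S$.

By (F2), the relations between consecutive monomials in each column of $L$ form a minimal basis, together with the unit vectors of the zero rows. So the positive minimal indices of $P_{A,B}$ are the gaps between consecutive elements of $A$ and of $B$, each repeated $r$ times.

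Write $A^*=B$ and $B^*=A$. For $C,D\in\{A,B\}$ and $k\in\mathbb Z$, define a bipartite graph $G_k(C,D)$:

* its left vertices are the $c\in C$ with $c+k\notin D^*$;
* its right vertices are the $c'\in D$ with $c'+k\notin C^*$;
* $c$ and $c'$ are adjacent if $c+c'+k\notin S$.

If $c\in C$, $c'\in D$ and $c+c'+k\notin S$, then both are vertices, because $A+B\subseteq S$. We call $(A,B)$ *rigid* if the following hold.

* **(R1)** For $D\in\{A,B\}$ and $z\in\mathbb Z$, the inclusion $z+D\subseteq S$ implies $z\in D^*$.
* **(R2)** Every graph $G_k(C,D)$ is connected or has no vertices.

**Lemma 5.1.** *If $(A,B)$ is rigid, the closure of the orbit $\{UP_{A,B}U^T:U\in GL_m(\mathbb C)\}$ is an irreducible component of $\mathcal R_S$.*

*Proof.* Put $P=P_{A,B}$. It suffices to show that every Zariski tangent vector $Q$ of $\mathcal R_S$ at $P$ is tangent to the orbit. Indeed, no component through $P$ can then have larger dimension than the orbit.

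Let $C_p=A$ for $p\le r$ and $C_p=B$ for $p>r$. The tangent space of the orbit consists of the matrices $EP+PE^T$ with $E$ constant. Putting $F=ELJ$, we can write it as

$$\{FL^T-LF^T:\ \text{column }p\text{ of }F\text{ has entries in }\mathcal V_{C_p^*}\text{ for each }p\}.\tag{6}$$

The matrix $L$ has a left inverse $\Lambda$ with Laurent polynomial entries. Put $\Pi=L\Lambda$. For $z\ne0$, the matrix $P(z)$ has rank $2r$, and $Q(z)$ is tangent there to the variety of matrices of rank at most $2r$. Hence $x^TQ(z)y=0$ for all $x,y\in\ker P(z)$, which gives $(I-\Pi)Q(I-\Pi)^T=0$. Consequently
$$Q=FL^T-LF^T,\qquad F=(I-\tfrac12\Pi)Q\Lambda^T.$$
We use the fact that $Q$ has entries in $\mathcal V_S$ to bring $F$ into the form (6).

Label the row $\lambda^c\delta_p$ of $L$ by $(p,c)$. If row $i$ of $L$ is zero, then $Q_{i,(p,c)}=F_{ip}\lambda^c$ for every $c\in C_p$. By (R1), $F_{ip}\in\mathcal V_{C_p^*}$.

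For the other rows, write $F_{(p,c),p'}=\sum_kf^k_{pp'}(c)\lambda^{c+k}$. Then
$$Q_{(p,c),(p',c')}=\sum_k\big(f^k_{pp'}(c)-f^k_{p'p}(c')\big)\lambda^{c+c'+k}.$$
So $f^k_{pp'}(c)=f^k_{p'p}(c')$ along every edge of $G_k(C_p,C_{p'})$. By (R2), these numbers have one common value $\sigma^k_{pp'}=\sigma^k_{p'p}$ at all vertices. Take this value to be zero if there are no vertices.

The Laurent polynomial matrix $\Sigma=\sum_k\sigma^k\lambda^k$ is symmetric, so replacing $F$ by $F-L\Sigma$ leaves $Q$ unchanged. After this replacement, $f^k_{pp'}(c)=0$ whenever $c+k\notin C_{p'}^*$. Hence $Q$ belongs to (6). ∎

### 5.2. The construction

**Lemma 5.2.** *For all integers $n,\ell\ge1$, there is a set $S\subseteq\{0,\dots,2^{20}n^2\ell^2\}$ with $\ell^n$ rigid pairs $(A,B)$, such that $|A|=|B|=2n+3$ and no two pairs have the same list of gaps.*

*Proof.* Put $N=n\ell$, $q=2N+1$ and $M=4q^2$. For $1\le\nu\le N$, let
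$$X_\nu=\{2q\nu-\nu,\ 2q\nu+\nu\},\qquad Y_\nu=\{(2\nu-1)q,\ 2\nu q\}.$$
The unions $X=\bigcup X_\nu$ and $Y=\bigcup Y_\nu$ lie in $[0,q^2)$. The elements of $X$ are distinct modulo $q$, and those of $Y$ are multiples of $q$. Therefore

$$(X-X)\cap(Y-Y)=\{0\}.\tag{7}$$

Define
$$\widehat A=\{M,4^2M,4^3M\}\cup(4M+X),\qquad\widehat B=\{4^4M,4^6M,4^7M\}\cup(4^5M+Y).$$
In each set, we call the three listed elements *anchors* and the remaining part the *window*. An element of $\widehat A\cup\widehat B$ has *level* $i$ if it lies in $[4^iM,4^iM+q^2)$. An anchor is the only element of its level. Since $3q^2<M$, uniqueness of expansions in base four gives:

**(L)** If two sums of at most three elements of $\widehat A\cup\widehat B$ are equal, they contain the same levels with the same multiplicities.

By (L) and (7), all sums $a+b$ with $a\in\widehat A$ and $b\in\widehat B$ are distinct.

Divide $\{1,\dots,N\}$ into $n$ groups of size $\ell$. Obtain $S$ from $\widehat A+\widehat B$ by deleting the sets
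$$(4M+X_\nu)+(4^5M+Y_{\nu'})\qquad\text{for distinct }\nu,\nu'\text{ in the same group}.$$
Since $q\le3N$, we have $\max S=(4^3+4^7)M\le2^{20}N^2$.

Let $I$ contain one index from each group. There are $\ell^n$ choices. Let $A$ consist of the anchors of $\widehat A$ and the sets $4M+X_\nu$ with $\nu\in I$. Define $B\subseteq\widehat B$ likewise, using the sets $4^5M+Y_\nu$ with $\nu\in I$. Then $A+B\subseteq S$.

The gaps of $A$ smaller than $q$ are exactly the numbers $2\nu$ with $\nu\in I$, and all gaps of $B$ are at least $q$. So the list of gaps determines $I$.

To prove rigidity, let $C,D\in\{A,B\}$. We write $\widehat D$ and $\widehat D^*$ for the hatted sets that contain $D$ and $D^*$. We need three observations.

*(i) If $z\notin\widehat D^*$, then $z+c\in S$ for at most one anchor $c$ of $D$.* Suppose that $c\neq c'$ are anchors with $z+c=x+x^*$ and $z+c'=y+y^*$, where $x,y\in\widehat D$ and $x^*,y^*\in\widehat D^*$. Then $c'+x+x^*=c+y+y^*$. By (L), $x$ has the level of $c$. Hence $x=c$ and $z=x^*$, a contradiction.

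*(ii) If $z\in\widehat D^*\setminus D^*$, then $z+c\notin S$ for two elements $c\in D$ in the window.* Such a $z$ lies in a window and has an index $\nu\notin I$. Take the two elements of $D$ whose index is in the group of $\nu$.

*(iii) Unless $k=0$ and $C=D^*$, at most one anchor $c$ of $C$ satisfies $c+k\in\widehat D^*$.* If two anchors $c,c'$ do, apply (L) to $c+(c'+k)=c'+(c+k)$. It gives $c+k=c$, so $k=0$ and $C=D^*$.

Observations (i) and (ii) prove (R1). For (R2), note that $G_0(C,D)$ has no vertices when $C=D^*$, and exclude this case. Call a left vertex $c$ *ordinary* if $c+k\notin\widehat D^*$, and a right vertex $c'$ ordinary if $c'+k\notin\widehat C^*$.

By (i), an ordinary vertex is adjacent to at least two of the three anchors on the other side. Thus any two ordinary vertices on one side have a common neighbour. By (iii), each side has at least two ordinary anchors, so some edge joins two ordinary vertices. Hence all ordinary vertices lie in one connected component.

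It remains to show that every other vertex has an ordinary neighbour. By symmetry, consider a left vertex $c$ with $c+k\in\widehat D^*\setminus D^*$. By (ii), it has two neighbours $c_1',c_2'$ in the window of $\widehat D$. Suppose neither is ordinary. Then $c_1'+k$ and $c_2'+k$ lie in the window of $\widehat C^*$. Their difference is $c_1'-c_2'\ne0$, so (7) forces $D=C^*$.

Now $k$ is a difference of two elements of the window of $\widehat D$. Applying (L) to $c+(c_1'+k)=(c+k)+c_1'$ shows that $c$ lies in the window of $\widehat C$, as $c+k$ does. So $k$ is a difference in both windows, and $k=0$ by (7). This is the excluded case, and (R2) follows. ∎

We can now prove the lower bound and its optimality. Let $G(d,m,r)$ be the maximum of $g(S)$ over all nonempty $S\subseteq\{0,\dots,d\}$.

**Theorem 5.3.** *(a) If $n\ge1$ and $m\ge r(4n+6)$, then*
$$G(d,m,r)\ge\left\lfloor\frac{\sqrt d}{2^{10}n}\right\rfloor^{n}.$$
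*The components that give this bound are closures of single congruence orbits.*

*(b) For each $r$ there are constants $c_r,C_r>0$ with the following property. If $m\ge10r$, $d\ge2^{22}$ and $\mu=\min\{m,\sqrt d\}$, then*
$$c_r\,\mu\log\Big(1+\frac d{\mu^2}\Big)\le\log G(d,m,r)\le C_r\,\mu\log\Big(1+\frac d{\mu^2}\Big).$$
*The upper bound holds even for the number of all lists of minimal indices of $m\times m$ skew-symmetric polynomials of grade $d$ and rank at most $2r$.*

*Proof.* (a) Put $\ell=\lfloor\sqrt d/(2^{10}n)\rfloor$. There is nothing to prove if $\ell=0$. Otherwise, Lemmas 5.2 and 5.1 give $\ell^n$ components. The generic list of each is that of the corresponding $P_{A,B}$, and these lists are distinct.

(b) For the lower bound, apply (a) with
$$n=\min\big\{\lfloor(m/r-6)/4\rfloor,\ \lfloor\sqrt d/2^{11}\rfloor\big\}\ge1.$$
Then $\mu/(2^{12}r)\le n\le\mu$ and $\ell\ge\max\{2,\sqrt d/(2^{11}\mu)\}$. Hence $1\le\sqrt d/\mu\le\ell^{12}$, and $1+d/\mu^2\le\ell^{25}$. The bound follows with $c_r=1/(25\cdot2^{12}r)$.

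For the upper bound, (F1) shows that a list is determined by the rank and by a partition of an integer at most $rd$ into at most $m$ parts. There are $r+1$ possible ranks.

Suppose $m\le\sqrt d$ and put $s=m/(rd)$. By the generating function for partitions, their number is at most
$$\mathrm e^{srd}\prod_{i=1}^m\frac1{1-\mathrm e^{-si}}\le\mathrm e^m\prod_{i=1}^m\Big(1+\frac1{si}\Big)\le\mathrm e^m\frac{(m+1/s)^m}{m!}\le\Big(\mathrm e^2\Big(1+\frac{rd}{m^2}\Big)\Big)^m.$$
If $m>\sqrt d$, use instead the classical bound $p(k)\le\exp(\pi\sqrt{2k/3})$ for the partition function. It gives at most $(rd+1)\exp(\pi\sqrt{2rd/3})$ partitions. Since $d/\mu^2\ge1$, both estimates have the required form. ∎

## 6. Conclusions and future work

For $m\ge r(|S|+1)$, the uniqueness theorem of [1, 4] extends to arithmetic progressions and to no other supports. For $d\ge3$ and $m\ge r(d+1)$, Theorem 4.4 finds every component created by one vanishing intermediate coefficient. For fixed $r$, $m\ge10r$ and large $d$, Theorem 5.3 determines the logarithm of the largest number of generic lists up to a constant factor.

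We have not determined the smallest size at which a given support becomes reducible. For $j=\lfloor d/2\rfloor$ we have counted the generic eigenstructures, but Lemma 4.3 lists them only for types with no entry equal to $j$. The constants in Theorem 5.3 are not optimized, and their true dependence on $r$ is left open.
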